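# THE AVERAGE GRADIENT NORM IN THE PLANE: SHARP NOISELESS RATES WHEN EVERY QUERY IS SCORED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise-Adaptive Decentralized STORM calls its oracle only at its own iterates. Under bounded cumulative variance, the expected average gradient norm over those iterates is $O(T^{-1/2})$. In the plane, $T$ exact queries suffice to find one point with gradient norm $O(1/T)$, which suggests room for a polynomial improvement. We show that there is none if every query enters the average. For $L$-smooth planar objectives with initial gap at most $\Delta$ and an exact value-and-gradient oracle, the minimax average gradient norm of randomized algorithms is

$$\Theta\Big(\sqrt{L\Delta/T}\,(\log 2T)^{-1/4}\Big).$$

For deterministic algorithms it is $\Theta(\sqrt{L\Delta/T})$. Both lower bounds hold in every dimension at least two, whereas the randomized rate on the line is $\Theta(\sqrt{L\Delta}/T)$. Consequently, on any fixed network and in any dimension at least two, methods that query only their scored iterates can improve the bounded-cumulative-variance rate by at most a factor of order $(\log T)^{1/4}$. Our planar algorithm gains this factor using exact values, exact gradients, and knowledge of $L,\Delta,T$.

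## 1 INTRODUCTION

Many nonconvex convergence theorems control an entire trajectory. Anonymous (2027) bound the gradient norm of Noise-Adaptive Decentralized STORM, averaged over all nodes and rounds, by $\widetilde O((1+\mathcal V_T^{1/4})/\sqrt T)$ in expectation. Here $\mathcal V_T$ is the cumulative expected variance along the run. Bounded $\mathcal V_T$ gives their fastest rate, $O(T^{-1/2})$.

Two features of this guarantee matter here. Every oracle call is made at an iterate, so the method pays for the places it explores. The score is also the gradient norm itself. For squared norms, a single unlucky first query already matches the upper bound of gradient descent, but for first moments it does not. We ask: *In a fixed low dimension, how far below $T^{-1/2}$ can an algorithm bring the average gradient norm of all its queries?*

Query-complexity lower bounds settle this question in dimension seven and above (Zhou et al., 2026). They cannot settle it in the plane, where trapping methods find a point with gradient norm $O(1/T)$ (Hollender & Zampetakis, 2023). Those methods, however, probe distant points at which the gradient may be large.

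A sharp answer requires two arguments. The lower bound must make a shortcut expensive at every length scale, although a descent path of limited length has to be nearly straight at most scales. The upper bound must exploit that straightness, although each shortcut may land on a different descent path. We obtain the following results.

- **A planar lower bound.** Even with exact values and gradients, every randomized algorithm has worst-case expected average gradient norm $\Omega(T^{-1/2}\log^{-1/4}T)$. For deterministic algorithms the bound is $\Omega(T^{-1/2})$.

- **A matching planar algorithm.** Randomly timed extrapolations, corrected by searches along circles, attain $O(T^{-1/2}\log^{-1/4}T)$ with the same oracle and known problem parameters.

- **Consequences for dimension and networks.** On the line, randomization and exact gradients give $\Theta(1/T)$, so two is the first dimension in which the exponent $1/2$ is forced. The planar lower bounds apply on every fixed network to methods that query only their iterates.

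## 2 RELATED WORK

### 2.1 Stationary Points in Fixed Dimension

Carmon et al. (2020) prove that finding an $\varepsilon$-stationary point takes $\Omega(\varepsilon^{-2})$ queries when the dimension grows with $1/\varepsilon$. Zhou et al. (2026) prove this for randomized algorithms in dimension seven. The preprint arXiv:2612.42959 obtains it up to logarithms in dimension six. These bounds carry over to the average gradient norm.

In the plane, Hollender & Zampetakis (2023) use only $O(1/\varepsilon)$ queries, building on Vavasis (1993) and Bubeck & Mikulincer (2020). A planar lower bound inherited from value-and-gradient query complexity therefore cannot exceed order $1/T$. Ours is larger by a factor $\sqrt T/\log^{1/4}T$.

### 2.2 Randomization and Function Values

Chewi et al. (2023) show that deterministic gradient-only algorithms need $\Omega(\varepsilon^{-2})$ queries already on the line. They also show that either randomization or function values removes this obstruction. Our lower bounds allow both.

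They conjecture that randomized gradient-only algorithms need $\Omega(\varepsilon^{-2})$ queries in the plane. Theorem 1 proves the analogue for the average gradient norm up to $\log^{1/4}T$, but says nothing about their query-count question. Planar searches at random scales give a logarithmic saving in a different problem, box-constrained stationarity with a second-order oracle (arXiv:2612.46252).

### 2.3 Prediction at Many Scales

Drucker (2013) shows that the mean of a randomly chosen future window of a bounded length-$N$ sequence can be predicted with squared error $O(1/\log N)$. Qiao & Valiant (2019) prove a matching lower bound with a martingale on a binary tree. Related multiscale principles appear in Jones (1990) and Feige et al. (2017). Bubeck & Mikulincer (2020) use the unpredictable paths of Benjamini et al. (1998) for optimization lower bounds.

We adapt the tree martingale and the variance decomposition from selective prediction. Appendix D separates these ingredients from what is new here.

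## 3 PRELIMINARIES

### 3.1 Problem Formulation and Notation

Let $\mathcal F_p(L,\Delta)$ consist of the differentiable functions $F:\mathbb R^p\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. Such functions satisfy

$$|F(w)-F(z)-\langle\nabla F(z),w-z\rangle|\le \tfrac L2\|w-z\|^2,\qquad \|\nabla F(0)\|\le\sqrt{2L\Delta}. \tag{1}$$

We write $B(z,r)$ for a closed Euclidean ball and $u_+=\max\{u,0\}$. The letters $c,C$ denote positive absolute constants whose values may change.

### 3.2 Assumptions

**Assumption 3.1 (Exact oracle).** An algorithm chooses $z_1,\dots,z_T\in\mathbb R^p$ sequentially and receives $(F(z_t),\nabla F(z_t))$. Each query is an arbitrary measurable function of earlier replies and a random seed. Repeated queries are allowed, and $L,\Delta,T$ may be known.

**Assumption 3.2 (Network methods).** There are $n$ nodes on a connected graph of diameter $d_G$. Node $i$ has an exact oracle for an $L$-smooth function $f_i$, and $F=n^{-1}\sum_if_i$. Its iterate $x_t^i$ is determined by random seeds and by oracle replies at iterates $x_s^j$ with $s<t$.

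Noise-Adaptive Decentralized STORM satisfies Assumption 3.2 on noiseless problems. It is then deterministic and does not use the horizon.

### 3.3 Average Gradient Norm

Define

$$M_T=\frac1T\sum_{t=1}^T\|\nabla F(z_t)\|,\qquad M_T^{\rm net}=\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\|\nabla F(x_t^i)\|. \tag{2}$$

Theorem 1 of Anonymous (2027) bounds $\mathbb EM_T^{\rm net}$. The minimax value is

$$\mathfrak M_p^{\rm rand}(T)=\inf_{\text{algorithms}}\ \sup_{F\in\mathcal F_p(L,\Delta)}\mathbb EM_T,$$

and $\mathfrak M_p^{\rm det}(T)$ restricts the infimum to deterministic algorithms.

## 4 ALGORITHM

### 4.1 Method Overview

We describe the planar algorithm in units where $L=1$. It searches for a point with gradient norm at most $2$ and then repeats that point. The *cost* of a query is its gradient norm. Gradient descent may pay a constant cost per unit decrease of $F$. We reduce this ratio to $O(m^{-1/2})$ by working on $m$ scales.

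Given an integer $m$, set

$$D_k=2^{2m+k}\ \ (0\le k\le m),\qquad G=2\sqrt{D_m},\qquad R=2^{12m+10},\qquad j_0=\lceil\sqrt m\rceil. \tag{3}$$

A level-$k$ call lowers a target function value by $D_k$. The threshold $G$ marks gradients large enough that an ordinary gradient step is efficient. The radius $R$ confines one phase of the search.

### 4.2 Sweeping Circles

The first routine looks for a point of $\{F\le a\}$ near a center $o$.

> **Sweep**$(o,a)$. Start with $\rho=1$.
>
> 1. Traverse the circle of radius $\rho$ about $o$, starting at $o+(\rho,0)$. Query the current point $z$ and write $g=\nabla F(z)$.
> 2. If $F(z)\le a+\|g\|^2/4$, the query is a *hit*. Return $z-2(F(z)-a)_+\,g/\|g\|^2$.
> 3. Otherwise it is a *miss*. Advance by arc length $\|g\|/5$.
> 4. Once the total advance on this circle reaches $2\pi\rho$, the circle is *finished*. Start a new circle with radius $\max\{2\rho,\|g\|/5\}$, using the last gradient.

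A miss excludes an arc whose length is proportional to its cost. In the plane, the cost of excluding a whole circle is therefore linear in its radius, apart from the last miss.

### 4.3 Random Extrapolation

The second routine takes a point with $F(z)\le a$ and an integer counter $j\ge j_0$. It seeks a point with value at most $a-D_k$.

> **Descend**$_k(z,a,j)$.
>
> 1. If $k=0$, return Sweep$(z,a-D_0)$.
> 2. Compute $w_1=\text{Descend}_{k-1}(z,a,j)$ and put $j'=\max\{j-1,j_0\}$.
> 3. With probability $q=1-j'/j$, return Sweep$(2w_1-z,\,a-D_k)$.
> 4. Otherwise return Descend$_{k-1}(w_1,\,a-D_{k-1},\,j')$.

Step 3 guesses that the second half of the descent would repeat the displacement of the first half. All random choices are independent.

### 4.4 Complete Procedure

> **Algorithm 1: Extrapolated Sweeping.** Set $\bar z=0$ and repeat the following phase. As soon as any query has gradient norm at most $2$, end the search and repeat that query forever.
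>
> 1. Query $\bar z$. While $\|\nabla F(\bar z)\|>G$, replace $\bar z$ by $\bar z-\nabla F(\bar z)$ and query it.
> 2. With probability $R^{-3}$, query every point of $(\bar z+\mathbb Z^2)\cap B(\bar z,R+1)$.
> 3. Run Descend$_m(\bar z,F(\bar z),\lfloor m/2\rfloor)$ and replace $\bar z$ by its output, subject to two interruptions:
>    - If a hit $z$ has $\|\nabla F(z)\|>G$, end the phase with $\bar z\leftarrow z-\nabla F(z)$.
>    - If the next query would leave $B(\bar z,R)$, or would be query number $R+1$ of this step, end the phase with $\bar z$ unchanged.

The rare grid search handles phases that start near an approximately stationary point. In those phases a circle may enclose a low region without meeting it.

## 5 CONVERGENCE ANALYSIS

### 5.1 Minimax Rates

**Theorem 1 (The plane).** *Under Assumption 3.1, for all $L,\Delta>0$ and integers $T\ge1$,*

$$\frac{c\sqrt{L\Delta}}{\sqrt T\,(\log 2T)^{1/4}}\ \le\ \mathfrak M_2^{\rm rand}(T)\ \le\ \frac{C\sqrt{L\Delta}}{\sqrt T\,(\log 2T)^{1/4}}, \tag{4}$$

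$$c\sqrt{L\Delta/T}\ \le\ \mathfrak M_2^{\rm det}(T)\ \le\ \sqrt{2L\Delta/T}. \tag{5}$$

*Both lower bounds hold, with the same constants, in every dimension $p\ge2$.*

Appendix A proves the lower bounds, and Appendix B proves the upper bounds. The dimension in the lower bounds cannot be reduced for randomized algorithms.

**Theorem 2 (The line).** *Under Assumption 3.1, for every $T\ge1$,*

$$\sqrt{2L\Delta}/T\le\mathfrak M_1^{\rm rand}(T)\le9\sqrt{L\Delta}/T.$$

*The upper bound does not use function values.*

### 5.2 Consequences for Decentralized Methods

**Corollary 1 (Limits of the bounded-cumulative-variance rate).** *Fix a network and a dimension $p\ge2$.*

1. *For every method satisfying Assumption 3.2 and every $T$, there is an $F\in\mathcal F_p(L,\Delta)$ such that, with $f_1=\dots=f_n=F$,*
$$\mathbb EM_T^{\rm net}\ge c\sqrt{L\Delta/(nT)}\,(\log 2nT)^{-1/4}.$$
*For deterministic methods the logarithm can be omitted.*

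2. *If the method is deterministic and does not use the horizon, a single such $F$ satisfies*
$$M_T^{\rm net}\ge c\sqrt{L\Delta/(nT)}\,(\log 2nT)^{-1}\qquad\text{for all }T\ge1.$$

3. *Let $p=2$ and $T\ge d_G+1$. Suppose the nodes know $L,\Delta,T,d_G$, share a seed, and may forward labeled oracle replies without a bandwidth limit. Then some method satisfying Assumption 3.2 achieves, whenever $F\in\mathcal F_2(L,\Delta)$,*
$$\mathbb EM_T^{\rm net}\le C\sqrt{L\Delta/T'}\,(\log 2T')^{-1/4},\qquad T'=\lceil T/(d_G+1)\rceil.$$

The instances in parts 1 and 2 satisfy the oracle and objective assumptions of Anonymous (2027). They have zero noise, zero heterogeneity, and $\mathcal V_T=0$ on every trajectory. Part 1 thus rules out a uniform guarantee of order $o(T^{-1/2}\log^{-1/4}T)$ under bounded cumulative variance, even if its constant may depend on the dimension. Part 2 applies to Noise-Adaptive Decentralized STORM with any hyperparameters, on a problem that stays fixed as $T$ grows.

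### 5.3 Proof Overview

**1. Turn prediction error into gradient norm.** Around any Lipschitz graph we build a smooth valley. The reply at $(x,y)$ depends only on the graph to the left of $x$, and its gradient is at least proportional to the vertical distance from the graph. To advance along the valley, an algorithm must predict the graph and pay for its error.

**2. Spread the uncertainty over all scales.** A bounded slope can carry random increments of size $m^{-1/2}$ on each of $m$ dyadic scales. Crossing a valley of length $N=2^m$ then costs $\Omega(N/\sqrt m)$. Balancing this against the cost $\Omega(T)$ of never arriving gives $N\asymp T\sqrt{\log T}$. Rescaling multiplies gradients by order $N^{-1/2}$, which produces the fourth root.

**3. Pay for bad extrapolations with lost displacement.** Suppose the two halves of a descent would have displacements $u$ and $v$. Extrapolation replaces the cost of the second half by $O(\|u-v\|+G)$. When $\|u-v\|$ is large, the parallelogram identity makes $\|u+v\|$ correspondingly smaller. A potential combining cost and squared displacement accumulates this tradeoff over the $m$ levels.

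## 6 CONCLUSION

When every query is scored, the exponent in the $O(T^{-1/2})$ rate under bounded cumulative variance is optimal from dimension two onward. With exact values and gradients in the plane, randomization improves the rate by a factor of order exactly $(\log T)^{1/4}$. We do not determine whether this factor can be gained in the plane without function values, or in dimensions three to six.

## A COMPLETE LOWER-BOUND ANALYSIS

### A.1 Notation and Preliminaries

Write $z=(x,y)$ and $S_T=\sum_{t\le T}\|\nabla F(z_t)\|$. Suppose $F$ is $L_0$-smooth with initial gap at most $N'$. With $\ell^2=L_0\Delta/(LN')$, define $\widehat F(z)=(\Delta/N')F(z/\ell)$. Then $\widehat F\in\mathcal F_2(L,\Delta)$ and

$$\nabla\widehat F(\ell z)=\sqrt{\frac{L\Delta}{L_0N'}}\ \nabla F(z). \tag{A.1}$$

The two oracles simulate each other, so we may work with $F$. For $p>2$, we let the objective ignore the additional coordinates.

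Let $h:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $h(0)=0$. Define its backward average

$$P(x,s)=\int_0^1h(x-|s|u)\,du.$$

This function is $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $s$. Hence the equation

$$y=s+P(x,s) \tag{A.2}$$

has a unique solution $s=s(x,y)$. The solution is $2\sqrt2$-Lipschitz and vanishes exactly on the graph $y=h(x)$. For a $1$-smooth function $\phi:\mathbb R\to\mathbb R$ that is bounded below, put

$$F(x,y)=\phi(x)+\tfrac12s(x,y)^2. \tag{A.3}$$

### A.2 Auxiliary Lemmas

**Lemma A.1 (A valley that reveals only its past).** *The function (A.3) has the following properties.*

1. *It is $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F=\phi(0)-\inf\phi$.*
2. *At every point, $\|\nabla F(x,y)\|\ge\max\{\frac49|y-h(x)|,\ |\phi'(x)|/\sqrt2\}$.*
3. *The value and gradient at $(x,y)$ depend on $h$ only through its restriction to $(-\infty,x]$.*

*Proof.* For $s\ne0$ we have $P=|s|^{-1}\int_{x-|s|}^xh$. This is continuously differentiable, with

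$$P_x=\frac{h(x)-h(x-|s|)}{|s|},\qquad P_s=\frac{h(x-|s|)-P}{s},\qquad |P_x|\le1,\quad|P_s|\le\tfrac12. \tag{A.4}$$

Let $W=s^2/2$. Off the graph, implicit differentiation of (A.2) gives

$$\nabla W=\frac{s}{1+P_s}\,(-P_x,1). \tag{A.5}$$

On the graph, $W$ is differentiable with zero gradient, because $s$ is Lipschitz and vanishes there. Thus $\|\nabla W\|\le C|s|$ everywhere.

Both numerators in (A.4) are $C$-Lipschitz functions of $(x,y)$ and have absolute value at most $|s|$. Near a point off the graph, $P_x$ and $P_s$ are therefore Lipschitz with constant $C/|s|$. The map $(a,b)\mapsto(-a,1)/(1+b)$ is bounded and Lipschitz on $[-1,1]\times[-\frac12,\frac12]$. By (A.5), $\nabla W$ is locally $C$-Lipschitz off the graph.

This gives $\|\nabla W(z)-\nabla W(z')\|\le C\|z-z'\|$ when the segment $[z,z']$ avoids the graph. If the segment meets the graph at $z''$, then

$$\|\nabla W(z)\|+\|\nabla W(z')\|\le C(\|z-z''\|+\|z'-z''\|)=C\|z-z'\|.$$

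Smoothness follows. The gap formula holds because $W\ge0$ and $W$ vanishes on the graph, which contains the origin.

Equation (A.2) gives $|y-h(x)|\le\frac32|s|$, while (A.5) gives $|\partial_yF|\ge\frac23|s|$. Off the graph we also have $\partial_xF+P_x\partial_yF=\phi'(x)$ with $|P_x|\le1$. On the graph, $\nabla F=(\phi'(x),0)$. These facts prove part 2.

Finally, (A.2), (A.4), and (A.5) evaluate $h$ only at arguments at most $x$. This proves part 3. □

**Lemma A.2 (Deterministic prediction).** *Fix $\phi$ and a deterministic algorithm with finitely or infinitely many queries. There is a $1$-Lipschitz $h$ with $h(0)=0$ such that the run on (A.3) satisfies*

$$S_T\ge\tfrac49X_T\quad\text{for every }T,\qquad\text{where }X_T=\max\{0,x_1,\dots,x_T\}.$$

*Proof.* Start with $h=0$ on $(-\infty,0]$ and $X_0=0$. When a query has $x_t>X_{t-1}$, extend $h$ to $[X_{t-1},x_t]$ with constant slope $1$ or $-1$. One of these choices gives $|y_t-h(x_t)|\ge X_t-X_{t-1}$, and we take it.

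By Lemma A.1(3), the reply is now determined, and later extensions do not change it. If $\sup_tX_t$ is finite, extend $h$ continuously by a constant beyond it. Summing Lemma A.1(2) over the queries proves the claim. □

**A random graph.** Let $N=2^m$ and $\theta=\theta_m=1/\lceil\sqrt{32(m+1)}\rceil$. Consider the dyadic intervals $I=(i2^k,(i+1)2^k]\subseteq(0,N]$ with $0\le k\le m$, and give them independent uniform signs $\xi_I$.

Write $I^+$ for the parent of $I$, with the convention $\mu_{I^+}=0$ when $I$ is the root. Define

$$\mu_I=\mu_{I^+}+\theta\,\xi_I\,\mathbf 1\{|\mu_{I^+}|<1\}. \tag{A.6}$$

Since $1/\theta$ is an integer, $|\mu_I|\le1$. Let $h(0)=0$, let $h'=\mu_I$ on each unit interval $I$, and let $h$ be constant on $(-\infty,0]$ and on $[N,\infty)$. Then $h$ is $1$-Lipschitz.

**Lemma A.3 (Randomized prediction).** *Fix $\phi$ and run a deterministic algorithm on (A.3) with this random $h$. Put $\bar X_t=\min\{X_t,N\}$. Then*

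$$\mathbb E\sum_{t\le T}|y_t-h(x_t)|\ \ge\ \theta\left(\frac{\mathbb E\bar X_T-2T}{4}-\frac N{32}\right). \tag{A.7}$$

*Proof.* Let $Z$ be the union of the unit intervals with $|\mu_I|=1$. Along each root-to-leaf path, (A.6) is a martingale with $m+1$ increments of size at most $\theta$. Its final second moment is at most $(m+1)\theta^2\le1/32$. Therefore $\mathbb E|Z|\le N/32$.

After query $t$, reveal the signs of all intervals whose left endpoint is less than $\bar X_t$. Let $\mathcal G_t$ be the information revealed so far. By Lemma A.1(3), it determines the first $t$ replies, and hence $z_{t+1}$ and $\bar X_{t+1}$. The next signs to be revealed are always selected using earlier revealed signs. By induction, the unrevealed signs remain independent and uniform given $\mathcal G_t$.

Put $\ell_t=\bar X_t-\bar X_{t-1}$. If $\ell_t\ge2$, take the power of two in $(\ell_t/4,\ell_t/2]$. The interval $(\bar X_{t-1},\bar X_t]$ contains a dyadic interval of that length. Let $I_t$ be the leftmost one. If $\ell_t<2$, put $I_t=\varnothing$. The sets $I_t$ are disjoint, each is $\mathcal G_{t-1}$-measurable, and

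$$\sum_{t\le T}|I_t|\ge(\bar X_T-2T)/4. \tag{A.8}$$

Suppose $I_t\ne\varnothing$. No sign in the subtree rooted at $I_t$ has been revealed before query $t$. Condition on $\mathcal G_{t-1}$ and on all signs outside this subtree, and call the resulting information $\mathcal K_t$. It determines $y_t$, $\mu_{I_t^+}$, and $h(x_t)-\int_{I_t}h'$.

By the martingale property, $\mathbb E[\int_{I_t}h'\mid\mathcal K_t,\xi_{I_t}]=|I_t|\mu_{I_t}$. So, for some $\mathcal K_t$-measurable $b_t$,

$$\mathbb E[h(x_t)-y_t\mid\mathcal K_t,\xi_{I_t}]=b_t+\theta|I_t|\,\xi_{I_t}\mathbf 1\{|\mu_{I_t^+}|<1\}.$$

Jensen's inequality, followed by averaging over the sign, gives

$$\mathbb E\big[|y_t-h(x_t)|\ \big|\ \mathcal K_t\big]\ge\theta|I_t|\,\mathbf 1\{|\mu_{I_t^+}|<1\}.$$

If $|\mu_{I_t^+}|=1$, then $I_t\subseteq Z$. By disjointness, such intervals have total length at most $|Z|$. Sum over $t$, take expectations, and use (A.8). □

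### A.3 Proof of the Lower Bounds in Theorem 1

Choose $\phi(0)=0$ and $\phi'(x)=-\min\{1,(N+1-x)_+\}$. The initial gap is $N+\frac12$. By Lemma A.1, every query with $x_t\le N$ has gradient norm at least $1/\sqrt2$.

**Deterministic algorithms.** Take $N=T$ and the graph from Lemma A.2. If $X_T\le N$, then $S_T\ge T/\sqrt2$. Otherwise $S_T\ge4T/9$. Rescaling by (A.1) proves the lower bound in (5).

**Randomized algorithms.** Let $m$ be the least positive integer with $2^m\theta_m\ge16T$, and use the random graph with $N=2^m$. Minimality gives $2^m\le CT\sqrt m$, so

$$16T\le N\le CT\sqrt{\log 2T}.$$

Fix the algorithm's seed. If $\Pr(\bar X_T=N)\le\frac12$, then with probability at least $\frac12$ all queries have $x_t<N$. In this case $\mathbb ES_T\ge T/(2\sqrt2)$.

Otherwise $\mathbb E\bar X_T\ge N/2$. Since $2T\le N/8$, the right side of (A.7) is at least $\theta N/16\ge T$. Lemma A.1(2) then gives $\mathbb ES_T\ge4T/9$.

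In both cases $\mathbb ES_T\ge T/3$. Averaging over the seed shows that some fixed graph forces $\mathbb EM_T\ge1/3$. Rescaling by (A.1) proves the lower bound in (4). □

## B COMPLETE UPPER-BOUND ANALYSIS

### B.1 Notation and Preliminaries

Until the final rescaling, $F:\mathbb R^2\to\mathbb R$ is $1$-smooth. In addition to (3), set

$$A=2^8,\qquad\kappa=\frac1{6(A+1)^2},\qquad\eta=m^{-1/2},\qquad r_k=(4A)^{k+1}D_0.$$

Assume $m\ge m_0:=\kappa^{-2}$. Then

$$\eta\le\kappa,\qquad\sqrt m\le G\le\eta D_0,\qquad j_0\le\lfloor m/2\rfloor,\qquad r_m=R. \tag{B.1}$$

Lemmas B.1–B.3 concern Sweep and Descend run without the stopping rule or interruptions of Algorithm 1. We *charge* a miss its gradient norm $\|g\|$, and a hit $\min\{\|g\|,G\}$. Hits with larger gradients are accounted for in Lemma B.4.

### B.2 Auxiliary Lemmas

**Lemma B.1 (Cost of reaching a sublevel set).** *Any output of Sweep$(o,a)$ has value at most $a$. Let $d=\operatorname{dist}(o,\{F\le a\})$ be finite, and suppose $\|\nabla F\|>1$ on $B(o,A(d+G))$. Then Sweep terminates, its queries and output lie in this ball, and its total charge is at most $A(d+G)$.*

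*Proof.* At a hit, $t=2(F(z)-a)_+/\|g\|^2$ lies in $[0,\frac12]$. By (1),

$$F(z-tg)\le F(z)-t\|g\|^2/2\le a.$$

At a miss, every $w\in B(z,\|g\|/5)$ satisfies

$$F(w)\ge F(z)-\left(\tfrac15+\tfrac1{50}\right)\|g\|^2>a.$$

Thus $F>a$ on every finished circle. Moreover, a miss on the circle of radius $\rho$ has $\|g\|/5\le d+\rho$.

If $d\le\rho\le2d+1$, the disc $B(o,\rho)$ meets $\{F\le a\}$ and contains no critical point. The minimum of $F$ on this disc is therefore attained on the boundary and is at most $a$. Such a circle cannot be finished.

It follows by induction that all radii are at most $2d+1$. The first radius is $1$, and a finished circle has $\rho<d$, so its successor has radius at most $2d$. Each advance exceeds $1/5$ and the radii at least double. Hence a hit occurs after finitely many queries.

On a finished circle of radius $\rho$, all misses but the last cost at most $10\pi\rho$ together. The last costs at most five times the next radius. On the final circle, the misses cost at most $10\pi\rho$. The radii sum to at most $2(2d+1)$, so the total charge is at most

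$$2(10\pi+5)(2d+1)+G\le A(d+G).$$

It remains to locate the output. Let $e\le3d+1$ be the distance from the hit $z$ to $\{F\le a\}$. By (1), $F(z)-a\le\|g\|e+e^2/2$. If $\|g\|\ge e$, this gives $t\|g\|\le3e$. If $\|g\|<e$, then $t\|g\|\le e/2$. The output is therefore within $(2d+1)+3(3d+1)\le A(d+G)$ of $o$. □

Call $(F,z,a)$ *$k$-admissible* if $F(z)\le a$ and $\|\nabla F\|>1$ on $B(z,r_k)$.

**Lemma B.2 (Pathwise bounds).** *On a $k$-admissible input, every execution of Descend$_k$ returns a point with value at most $a-D_k$. Its queries and output lie in $B(z,r_k)$, and its charge is at most $r_k$. For $k=0$, the charge and displacement are both at most $2AD_0$.*

*Proof.* For $k=0$, minimize $F(w)+\|w-z\|$ over $B(z,D_0)$. An interior minimizer, including $w=z$, would have $\|\nabla F(w)\|\le1$. The minimizer is therefore on the boundary, and it satisfies $F(w)\le F(z)-D_0$. Apply Lemma B.1 with $d\le D_0$ and $G\le D_0$.

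Let $k\ge1$. By induction, the first recursive call returns $w_1\in B(z,r_{k-1})$, and $(F,w_1,a-D_{k-1})$ is $(k-1)$-admissible. Any execution of the second recursive call returns some $w_2\in B(w_1,r_{k-1})$ with $F(w_2)\le a-D_k$. This settles the branch without extrapolation.

Such a point $w_2$ exists whether or not the second call is executed. The center $o=2w_1-z$ is within $2r_{k-1}$ of both $z$ and $w_2$. Hence $A(d+G)\le3Ar_{k-1}$ in Lemma B.1, and

$$B(o,3Ar_{k-1})\subseteq B(z,(3A+2)r_{k-1})\subseteq B(z,r_k).$$

That lemma applies, and the total charge of this branch is at most $(3A+1)r_{k-1}\le r_k$. □

**Lemma B.3 (Expected charge).** *On an $m$-admissible input, Descend$_m(z,a,\lfloor m/2\rfloor)$ has expected charge at most $CD_m/\sqrt m$.*

*Proof.* For a level-$k$ call with counter $j$, charge $Q$, and output $w$, define

$$\Phi=\eta jQ+\frac{\|w-z\|^2}{D_k}.$$

Let $b_k(j)$ be the supremum of $\mathbb E\Phi/D_k$ over all $k$-admissible inputs. Lemma B.2 shows that it is finite and that

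$$b_0(j)\le2A\eta j+4A^2. \tag{B.2}$$

Fix $k\ge1$ and write $D=D_k$. For the analysis, generate both recursive calls first, and then toss the independent extrapolation coin. Let their outputs be $w_1,w_2$ and their charges be $Q_1,Q_2$. Put

$$u=w_1-z,\qquad v=w_2-w_1,\qquad\delta=\|u-v\|,\qquad\omega=(A+1)(\delta+G).$$

The potentials of the two calls are

$$\Phi_1=\eta jQ_1+2\|u\|^2/D,\qquad\Phi_2=\eta j'Q_2+2\|v\|^2/D.$$

The point $w_2$ lies in the target sublevel set, at distance $\delta$ from the center $2w_1-z$. By Lemma B.1, the extrapolating sweep has charge at most $\omega$ and returns a point within $\omega$ of $w_2$. In that branch, the total displacement is at most $\|u+v\|+\omega$.

The coin satisfies $j(1-q)=j'$, $jq\le1$, and $q\le\eta$. Averaging over it and using $\|u+v\|^2=2\|u\|^2+2\|v\|^2-\delta^2$ gives

$$\mathbb E_{\rm coin}\Phi\le\Phi_1+\Phi_2-\frac{\delta^2}D+\eta\omega+\frac{2\eta\|u+v\|\omega+\eta\omega^2}{D}. \tag{B.3}$$

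Young's inequality and $\eta\le\kappa$ yield

$$\eta\omega\le\frac{\kappa\omega^2}D+\frac{\eta^2D}{4\kappa},\qquad2\eta\|u+v\|\omega\le\kappa\omega^2+\frac{\eta^2}\kappa\|u+v\|^2,\qquad\eta\omega^2\le\kappa\omega^2.$$

By the choice of $\kappa$ and (B.1),

$$3\kappa\omega^2\le\delta^2+G^2\le\delta^2+\eta^2D^2.$$

The $\delta^2$ arising here is canceled by the negative term in (B.3). Since $\|u+v\|^2/D\le\Phi_1+\Phi_2$, we obtain

$$\mathbb E_{\rm coin}\Phi\le\left(1+\frac{\eta^2}\kappa\right)(\Phi_1+\Phi_2)+\frac{\eta^2D}\kappa.$$

The second call is admissible for every outcome of the first. Taking expectations and suprema therefore gives

$$1+b_k(j)\le\left(1+\frac1{\kappa m}\right)\left(1+\frac{b_{k-1}(j)+b_{k-1}(j')}2\right). \tag{B.4}$$

Iterate (B.4) from $k=m$ and $j_1=\lfloor m/2\rfloor$. With $Y\sim\operatorname{Binomial}(m,\frac12)$,

$$1+b_m(j_1)\le e^{1/\kappa}\big(1+\mathbb E\,b_0(\max\{j_1-Y,j_0\})\big).$$

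We have $\mathbb E\max\{j_1-Y,j_0\}\le j_0+\mathbb E|Y-m/2|\le3\sqrt m$. By (B.2), $b_m(j_1)\le C$. Finally $\eta j_1\ge\sqrt m/3$, so $\mathbb EQ\le CD_m/\sqrt m$. □

**Lemma B.4 (Total search cost).** *Suppose $F(0)-\inf F\le N$. Algorithm 1 ends its search almost surely, and the expected sum of gradient norms over the search is at most*

$$C\left(N/\sqrt m+2^{60m}\right).$$

*Proof.* The value $F(\bar z)$ never increases, because every sweep in a phase has a target below $F(\bar z)$.

*Steep queries.* Call a query *steep* if its gradient norm $\gamma$ exceeds $G$ and it either occurs in step 1 or is a hit. The following gradient step lowers $F(\bar z)$ by at least $\gamma^2/4$. For a hit with target $a$, this follows from

$$F(z-g)\le F(z)-\gamma^2/2\le a-\gamma^2/4\le F(\bar z)-\gamma^2/4.$$

Since $\gamma^2/4\ge G\gamma/4$, all steep queries together cost at most $4N/G\le4N/\sqrt m$. In particular, step 1 always terminates. We exclude steep queries from the remaining counts.

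In each phase, step 1 then costs at most $G$. The grid in step 2 has at most $(2R+3)^2$ points, each with gradient norm at most $G+R+1$. Its expected cost is therefore at most $C$.

Call a phase *regular* if, after step 1, $\|\nabla F\|>1$ throughout $B(\bar z,R)$. This property is determined before the random choices of the phase.

*Regular phases.* The input to Descend is $m$-admissible. By Lemma B.2, its uninterrupted run stays in $B(\bar z,R)$ and has charge at most $R$. Each query is charged more than $1$, so there are at most $R$ queries. The second interruption therefore never occurs.

The actual run is an initial segment of the uninterrupted run, and each non-steep query costs exactly its charge. By Lemma B.3, the conditional expected cost of the phase is at most $CD_m/\sqrt m$.

Unless the search ends, the phase lowers $F(\bar z)$ by at least $D_m$. This holds when Descend returns, and also after a steep hit, because $G^2/4=D_m$. There are consequently at most $N/D_m+1$ regular phases. Their expected total cost is at most $C(N+D_m)/\sqrt m$.

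*Other phases.* Some point of $B(\bar z,R)$ has gradient norm at most $1$. A nearest grid point is within distance $1$ of it and has gradient norm at most $2$. Such a phase therefore ends the search with conditional probability at least $R^{-3}$, and the expected number of these phases is at most $R^3$.

Step 3 always costs at most $R(G+R)\le2R^2$. These phases thus contribute at most $CR^5\le C2^{60m}$ in expectation.

The total number of phases is almost surely finite. Adding the three contributions and using $D_m\le R$ completes the proof. □

### B.3 Proof of the Upper Bounds in Theorem 1

Gradient descent with stepsize $1/L$ satisfies $\sum_t\|\nabla F(z_t)\|^2\le2L\Delta$. Cauchy–Schwarz gives the upper bound in (5).

For (4), let $m=\lfloor\frac1{60}\log_2T\rfloor$. If $m<m_0$, then $T$ is bounded by an absolute constant and gradient descent suffices. Otherwise put

$$N=T\sqrt{\log 2T},\qquad\varepsilon=\sqrt{L\Delta/N},\qquad\widetilde F(z)=\frac L{\varepsilon^2}F(\varepsilon z/L).$$

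The function $\widetilde F$ is $1$-smooth with initial gap at most $N$, and $\nabla F(\varepsilon z/L)=\varepsilon\nabla\widetilde F(z)$.

Use the first $T$ queries of Algorithm 1 on $\widetilde F$. By Lemma B.4, the search has expected cost at most $C(N/\sqrt m+T)\le CT$. Repeating its final point adds at most $2T$. In the original units, $\mathbb EM_T\le C\varepsilon$, which is (4). □

## C THE LINE AND NETWORKS

### C.1 Proof of Theorem 2

For the lower bound, choose uniformly between $F_\pm(z)=\frac L2(z\mp b)^2$, where $b=\sqrt{2\Delta/L}$. The first query has expected gradient norm at least $Lb=\sqrt{2L\Delta}$.

For the upper bound, query $U_0=0$ and stay there if $F'(0)=0$. By reflection we may assume $F'(0)<0$. Put $r=\sqrt{\Delta/L}$. Query independent points $U_j$, uniform on $[(j-1)r,jr]$, until the first index $J$ with $F'(U_J)\ge0$. Then bisect $[U_{J-1},U_J]$ using the sign of $F'$.

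Let $\tau=\min\{J,T\}$. The event $\{j\le\tau\}$ is independent of $U_j$, so

$$r\,\mathbb E\sum_{j=1}^\tau F'(U_j)=\mathbb E\sum_{j=1}^\tau\big(F(jr)-F((j-1)r)\big)\ge-\Delta.$$

Only the last derivative can be positive, and smoothness bounds it by $2Lr$. Hence

$$\mathbb E\sum_{j=1}^\tau|F'(U_j)|\le\Delta/r+4Lr.$$

The $i$th bisection point is within $2^{1-i}r$ of a zero of $F'$, so bisection costs at most $2Lr$ in total. Including the first query, the expected cost is at most $\sqrt{2L\Delta}+\Delta/r+6Lr\le9\sqrt{L\Delta}$. □

### C.2 Proof of Corollary 1

Let all $f_i$ equal $F$, and list the iterates round by round. Under Assumption 3.2, this list is the query sequence of an algorithm satisfying Assumption 3.1, and $M_T^{\rm net}=M_{nT}$. Theorem 1 gives part 1.

For part 2, the list is a single infinite deterministic query sequence. Apply Lemma A.2 with

$$\phi(0)=0,\qquad\phi'(x)=-\psi(x),\qquad\psi(x)=\frac1{(3+x_+)\log^2(3+x_+)}.$$

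The function $\psi$ is nonincreasing and $1$-Lipschitz, and the initial gap is $1/\log3<1$. For every $t$, Lemmas A.1 and A.2 give

$$S_t\ge\max\left\{\tfrac49X_t,\ t\,\psi(X_t)/\sqrt2\right\}.$$

If $X_t\ge\sqrt t/\log 2t$, use the first term. Otherwise $\psi(X_t)\ge c/(\sqrt t\log 2t)$, and we use the second. In both cases $S_t\ge c\sqrt t/\log 2t$. Take $t=nT$ and apply (A.1) with $N'=1$.

For part 3, simulate each query of the centralized algorithm by a block of $d_G+1$ rounds. During the block, all nodes keep that query as their iterate and forward the local replies. Every node then knows $F$ and $\nabla F$ at the query, and the shared seed determines the next one. Thus

$$M_T^{\rm net}\le\frac{(d_G+1)T'}{T}M_{T'}\le2M_{T'},$$

and (4) applies. □

## D RELATIONSHIP TO EXISTING ANALYSES

### D.1 Borrowed and New Ingredients

The process (A.6) is a stopped variant of the tree martingale of Qiao & Valiant (2019). Conditioning outside an unrevealed dyadic subtree also follows their argument. The coordinates (A.2) are a one-sided version of the Dahlberg–Kenig–Stein flattening of a Lipschitz graph (see Dahlberg, 1986). Lemma A.1 uses them to build a smooth objective that charges for prediction error and reveals nothing about the graph ahead.

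The recursion in Descend is modeled on the selective predictor of Drucker (2013), as analyzed by Qiao & Valiant (2019). That predictor makes one forecast about a fixed sequence. Here many forecasts are made, and each changes the later trajectory. Lemma B.3 handles this by comparing each sweep with the recursive call that it replaces.

The boundary argument in Lemma B.1 is the principle behind gradient-flow trapping. The gradient-proportional advances are what make its cost linear in the radius. The base case of Lemma B.2 is the penalization argument of Ekeland (1974). The algorithm on the line is an ordered, stratified version of the random search of Chewi et al. (2023).

### D.2 Scope

The lower bounds require every oracle call to be scored. They do not apply to methods that may explore for free and report a selected point. Except in Corollary 1(2), the hard objective depends on the horizon.

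The lower bounds use noiseless instances, so they hold for any stochastic class containing those instances. The upper bounds are proved only for exact oracles. Nothing here determines the best dependence on a growing $\mathcal V_T$ or on the network parameters. The absolute constants in the planar upper bound are very large, so Algorithm 1 identifies the minimax order and is not proposed as a practical method.
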